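# How Nearly Tangent Must the Steps Be When the Hessian Lacks Positive Definiteness?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fontecilla showed that the DFP and BFGS updates can be used when the Hessian of the Lagrangian is positive definite only on the tangent space, provided that they are made along exactly tangent steps. We determine how far this requirement can be relaxed. Let the tangential steps carry small relative errors that tend to zero, with normal parts bounded by a positive nonincreasing sequence $\theta_k$. Gradients and restoration steps are exact, and the tangent space has dimension at least two.

For each fixed update in the convex Broyden class, local 2-step q-superlinear convergence is guaranteed on all problems with a given Hessian and constraint Jacobian if and only if the Hessian is positive definite or $\sum\theta_k^2<\infty$. Otherwise the quadratic program with these data has a convergent run that is not $r$-step q-linear for any $r$. For DFP on quadratic programs with a feasible start, errors of size $k^{-1/2}$ can cause convergence to a nonstationary point, while small errors of size $o(k^{-1/2})$ cannot.

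**Key words:** Constrained Optimization, Quasi-Newton Methods, Inexact Steps, Rate of Convergence, Lower Bounds.

## 1. INTRODUCTION

We study secant methods for the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0, \tag{1.1}$$

where $f:R^n\to R$, $g:R^n\to R^m$ and $1\le m<n$. Put $l(x,\lambda)=f(x)+g(x)^t\lambda$. Let $N(x)$ be the null space of $\nabla g(x)^t$, and $P(x)$ the orthogonal projection onto it. Subscripts $k$ and $*$ denote evaluation at an iterate $x_k$ and at a solution $x_*$ with multiplier $\lambda_*$. Two assumptions are always in force.

**A1.** The second derivatives of $f$ and $g$ are Hölder continuous of order $\nu\in(0,1]$ near $x_*$.

**A2.** The matrix $\nabla g_*$ has full rank, and $A=\nabla_x^2l(x_*,\lambda_*)$ is positive definite on $N_*$.

Fix $c\ge0$ such that $C=A+c\nabla g_*\nabla g_*^t$ is positive definite, taking $c=0$ if $A$ is positive definite.

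Fontecilla [6] (see also [7]) observed that along a step in $N_k$ a secant update can hardly distinguish $A$ from $C$. The theory of Broyden, Dennis and Moré [2] therefore applies with target $C$. This is Theorem 2.2 of [6], and it yields a class of 2-step q-superlinear algorithms. We ask how far the step may leave $N_k$.

The theory of inexact methods [5], [13] suggests that relative errors tending to zero should be harmless. Fontecilla [8] studies conditions that preserve the rate when constrained subproblems are solved inexactly. The argument of [6] extends readily to summable angles between the steps and $N_k$, and the update criterion of Nocedal and Overton [10] imposes a summable bound of this kind.

We prove that, for nonincreasing bounds on the angles and $n-m\ge2$, the exact requirement is square summability whenever $A$ is not positive definite. Sufficiency rests on a known phenomenon: secant errors enter a suitable potential only to second order. This is visible in the potential of Byrd and Nocedal [4] and is used explicitly by An [1]. Our main contribution is necessity, which we have not seen in the literature. It holds for every such $A$, even a singular positive semidefinite one, and every secant pair in the construction satisfies $y=Aw$ exactly.

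The earlier negative results are of a different kind. Byrd [3] and Yuan [15] show that reduced Hessian methods may be only 2-step superlinear. Powell [11] shows that a large initial eigenvalue delays DFP and BFGS on a quadratic in two variables. In our runs, errors tending to zero create such eigenvalues again and again, even from $B_0=C$. Liu et al. [9] make DFP fail on a nonquadratic convex function through the choice of step lengths, whereas our examples are quadratic and use full steps.

Section 2 gives the properties of the updates, including the mechanism that enlarges the matrices. Section 3 states the algorithms and the characterization. Section 4 proves sufficiency, and Section 5 gives the lower bounds.

**Definitions and General Results.**

We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The letter $K$ denotes a constant that may change from line to line, and $a\asymp b$ means $a/K\le b\le Ka$. With $e_k=x_k-x_*$, convergence is *$r$-step q-superlinear* if $|e_{k+r}|=o(|e_k|)$. It is *$r$-step q-linear* if, in some norm, $|e_{k+r}|\le\tau|e_k|$ for some $\tau<1$ and all large $k$.

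Fix $\phi\in[0,1]$. For $B\succ0$ and $y^tw>0$ define

$$U(B,w,y)=B-\frac{Bww^tB}{w^tBw}+\frac{yy^t}{y^tw}+\phi\,(w^tBw)\Big(\frac y{y^tw}-\frac{Bw}{w^tBw}\Big)\Big(\frac y{y^tw}-\frac{Bw}{w^tBw}\Big)^t. \tag{1.2}$$

This is BFGS for $\phi=0$ and DFP for $\phi=1$. The matrix (1.2) is positive definite and maps $w$ to $y$. The formula is invariant under linear changes of variables and under a common scaling of $w$ and $y$. We abbreviate $U(B,p)=U(B,p,Ap)$.

Let the columns of $Z$ be a basis of $N_*$ with $Z^tAZ=I$. We call $R=Z^tBZ$ the *reduced matrix*, and we put $E=B-A$. For $x\in N_*$ let $\|x\|=(x^tAx)^{1/2}$.

## 2. PROPERTIES OF THE UPDATES

The first lemma treats the target $I$, to which $C$ can be reduced by a change of variables.

**Lemma 2.1:** Let $B\succ0$, $D=B-I$, $d=|Dw|/|w|$ and $\omega=|y-w|/|w|\le1/2$. Let $B_+=U(B,w,y)$ and $D_+=B_+-I$.

(a) There is $\delta_0\in(0,1/2]$ such that, if $\|D\|_F\le\delta_0$ and $\omega\le\delta_0$, then

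$$\|D_+\|_F^2\le\|D\|_F^2-\tfrac12d^2+3\omega^2,\qquad |B_+-B|\le K(d+\omega). \tag{2.1}$$

(b) If $\phi=1$ and $\psi(H)=\operatorname{tr}H-\log\det H$, then

$$\|D_+\|_F^2\le\|D\|_F^2-\tfrac12d^2+K\omega^2(1+\|D\|_F^2),\qquad \psi(B_+^{-1})\le\psi(B^{-1})+K\omega^2. \tag{2.2}$$

**Proof:** Take $|w|=1$ and use an orthonormal basis beginning with $w$. Then

$$B=\begin{pmatrix}a&b^t\\b&M\end{pmatrix},\qquad y=\begin{pmatrix}\alpha\\\beta\end{pmatrix},\qquad B_+=\begin{pmatrix}\alpha&\beta^t\\\beta&M_+\end{pmatrix},$$

$$M_+=M-\frac{bb^t}a+\frac{\beta\beta^t}\alpha+\phi a\Big(\frac\beta\alpha-\frac ba\Big)\Big(\frac\beta\alpha-\frac ba\Big)^t.$$

Here $d^2=(a-1)^2+|b|^2$ and $\omega^2=(\alpha-1)^2+|\beta|^2$. With $\Delta=\|M_+-M\|_F$ we obtain

$$\|D_+\|_F^2-\|D\|_F^2\le2\omega^2-d^2+2\|D\|_F\Delta+\Delta^2.$$

In case (a), $\Delta\le K(d^2+\omega^2)$, which gives (2.1) for small $\delta_0$. In case (b) the terms in $bb^t$ cancel, so $\Delta\le K(\omega d+\omega^2)$. Young's inequality and $d\le\|D\|_F$ give the first part of (2.2).

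For DFP the inverse $H=B^{-1}$ satisfies $H_+=H-Hyy^tH/y^tHy+ww^t/\alpha$ and $\det H_+=\alpha\det H/y^tHy$. With $\tau=y^tHy/|y|^2$, the Cauchy–Schwarz inequality gives

$$\psi(H_+)-\psi(H)\le-\tau+\log\tau+\frac1\alpha+\log\frac{|y|^2}\alpha\le-1+\frac1\alpha+\log\alpha+\frac{|\beta|^2}{\alpha^2}\le K\omega^2.$$

Q.E.D.

We turn to exact pairs $(p,Ap)$. For positive definite $A$ the following order property is well known; see [12].

**Lemma 2.2:** Let $B\succ0$, $E=B-A\succeq0$, $p^tAp=1$ and $E_+=U(B,p)-A$. Then $E_+p=0$ and $E_+\succeq0$. If $p^tAx=0$, then

$$x^tE_+x=x^tEx-(1-\phi)\frac{(x^tEp)^2}{1+p^tEp}, \tag{2.3}$$

and consequently

$$\frac{x^tEx}{1+p^tEp}\le x^tE_+x\le x^tEx. \tag{2.4}$$

**Proof:** The secant equation is $E_+p=0$. Formula (2.3) follows from (1.2), since $x^tBp=x^tEp$. The Cauchy–Schwarz inequality for $E$ gives (2.4). Every vector is the sum of such an $x$ and a multiple of $p$, so $E_+\succeq0$. Q.E.D.

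The next lemma drives the lower bound. We let $p$ travel slowly around a circle at height $\zeta$ above $N_*$. To first order, the update carries $E$ along by parallel transport on the surface $p^tAp=1$. If $A\succ0$, this transport is a rotation, as for Foucault's pendulum. Otherwise it can be a shear or a hyperbolic rotation, and these are unbounded. A move through an angle $\Delta\alpha$ gains $\zeta\Delta\alpha$ and loses only $O(\Delta\alpha^2)$.

We say that **condition (L)** holds if $n-m\ge2$, $A$ is not positive definite, and $\theta_k\in(0,1/4]$ is nonincreasing with $\sum\theta_k^2=\infty$.

**Lemma 2.3:** Assume (L). Let $B_k\succ0$, $E_k\succeq0$ and $E_ku=0$, where $u\in N_*$ and $\|u\|=1$. Given $\rho>0$, there is $K$ with the following property. For every sufficiently small $\epsilon>0$ there are vectors $p_k,\dots,p_s$ with $p_i^tAp_i=1$ such that the matrices $B_{i+1}=U(B_i,p_i)$ satisfy

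$$|B_i|\le K,\qquad |E_ip_i|+|(I-P_*)p_i|\le K\epsilon\theta_i\qquad(k\le i\le s), \tag{2.5}$$

$$\lambda_{\min}(R_{s+1})\le2,\qquad\lambda_{\max}(R_{s+1})>\rho. \tag{2.6}$$

**Proof:** *A moving basis.* Extend $u$ to an $A$-orthonormal basis $u,u',\dots$ of $N_*$. Append an $A$-orthogonal basis of the $A$-orthogonal complement of $N_*$. Since $A$ is not positive definite, one appended vector $z$ can be scaled so that $z^tAz=-\sigma$ with $\sigma\in\{0,1\}$. Let $W$ contain the basis vectors other than $u,u',z$.

For $|\zeta|\le1$ put $\kappa=(1+\sigma\zeta^2)^{1/2}$ and

$$u(\alpha)=u\cos\alpha+u'\sin\alpha,\qquad u'(\alpha)=-u\sin\alpha+u'\cos\alpha,$$

$$p=\kappa u(\alpha)+\zeta z,\qquad q=\sigma\zeta u(\alpha)+\kappa z,\qquad Y=(u'(\alpha),q,W).$$

Then $p^tAp=1$ and $p^tAY=0$. The square matrix $(p,Y)$ has constant nonzero determinant. Thus it, its inverse and its first two derivatives are bounded uniformly in $(\alpha,\zeta)$.

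We have $\partial_\alpha u'(\alpha)=-u(\alpha)=\zeta q-\kappa p$ and $\partial_\alpha q=\sigma\zeta u'(\alpha)$. Hence, up to multiples of $p$ in each column,

$$\partial_\alpha Y=\zeta YJ,\qquad J=\begin{pmatrix}0&\sigma\\1&0\end{pmatrix}\oplus0. \tag{2.7}$$

Let $z_L$ be the first column of $(u',z,W)e^{LJ}$. It equals $u'+Lz$ if $\sigma=0$, and $u'\cosh L+z\sinh L$ if $\sigma=1$. In both cases $z_L^tAz_L=1$ and $|z_L|\to\infty$ as $L\to\infty$. Since $B_k\succ0$, we can fix $L>0$ with

$$z_L^tE_kz_L>\rho. \tag{2.8}$$

From now on, constants may depend on $B_k$, the basis and $L$, but not on $\epsilon$ or $i$.

*The directions.* Put $\alpha_{k-1}=\zeta_{k-1}=0$, and for $i\ge k$ put

$$\alpha_i=\alpha_{i-1}+\epsilon^2\theta_i,\qquad\zeta_i=\epsilon\theta_{i+1},\qquad t_i=\epsilon^3\theta_i^2.$$

Let $p_i,Y_i$ correspond to $(\alpha_i,\zeta_i)$, so that $p_{k-1}=u$. Since $\sum\theta_i^2=\infty$, there is a first $s$ with $t_k+\dots+t_s\ge L$. This sum is $L+O(\epsilon^3)$.

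Set $\beta_k=\epsilon$, and $\beta_i=\epsilon^4\theta_i^2+|\zeta_i-\zeta_{i-1}|$ for $i>k$. Monotonicity of $\theta_i$ gives $\sum_{i=k}^s\beta_i=O(\epsilon)$. For $i>k$ we have $t_i=\zeta_{i-1}(\alpha_i-\alpha_{i-1})$. Taylor's formula and (2.7) therefore give, for $k\le i\le s$ and suitable vectors $r_i$,

$$Y_i=Y_{i-1}T_i+p_{i-1}r_i^t,\qquad T_i=e^{t_iJ}+O(\beta_i).$$

Products of consecutive $T_i$ have norm at most $\exp(\sum t_i+K\sum\beta_i)=O(1)$. By telescoping,

$$T_k\cdots T_i=e^{(t_k+\dots+t_i)J}+O(\epsilon)\qquad(k\le i\le s). \tag{2.9}$$

*The matrices.* Put $G_i=Y_i^tE_{i+1}Y_i$ for $i\ge k-1$. Since $E_ip_{i-1}=0$, we have $Y_i^tE_iY_i=T_i^tG_{i-1}T_i$. Thus (2.4) reads

$$\frac{T_i^tG_{i-1}T_i}{1+p_i^tE_ip_i}\preceq G_i\preceq T_i^tG_{i-1}T_i. \tag{2.10}$$

The upper bound and (2.9) show that $G_i=O(1)$. In the basis $(p_i,Y_i)$ the form $E_{i+1}$ is $0\oplus G_i$, so $E_{i+1}=O(1)$.

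Now $E_ip_i=E_i(p_i-p_{i-1})=O(\epsilon\theta_i)$ and $|(I-P_*)p_i|\le\zeta_i|z|$. This proves (2.5).

Also $p_i^tE_ip_i=O(|p_i-p_{i-1}|^2)=O(\beta_i)$. The product of the denominators in (2.10) is therefore $1+O(\epsilon)$, and

$$G_s=(e^{LJ})^tG_{k-1}e^{LJ}+O(\epsilon).$$

The first diagonal entry gives $u'(\alpha_s)^tE_{s+1}u'(\alpha_s)=z_L^tE_kz_L+O(\epsilon)$, which exceeds $\rho$ for small $\epsilon$ by (2.8). On the other hand, $E_{s+1}p_s=0$ gives $u(\alpha_s)^tE_{s+1}u(\alpha_s)=O(\epsilon^2)$. Both $u(\alpha_s)$ and $u'(\alpha_s)$ are unit vectors of $(N_*,\|\cdot\|)$, so (2.6) follows. Q.E.D.

## 3. THE ALGORITHMS

Let $0\le\theta_k\le\eta_k\le1/4$. The tolerance $\eta_k$ bounds the whole relative error in the tangential step, and $\theta_k$ bounds its normal part.

**Inexact 2-step algorithms.** Given $x_0$ and $B_0\succ0$, for $k=0,1,2,\dots$

$$h_k=\arg\min\{\nabla f_k^th+\tfrac12h^tB_kh:\ h\in N_k\}, \tag{3.1.a}$$

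$$\text{take } w_k \text{ with }\ |w_k-h_k|\le\eta_k|h_k|,\quad|(I-P_k)w_k|\le\theta_k|h_k|, \tag{3.1.b}$$

$$y_k=\nabla_xl(x_k+w_k,\lambda_{k+1})-\nabla_xl(x_k,\lambda_{k+1}), \tag{3.1.c}$$

$$B_{k+1}=U(B_k,w_k,y_k), \tag{3.1.d}$$

$$v_k=-Q_k\nabla g_k(\nabla g_k^tQ_k\nabla g_k)^{-1}(g_k+\nabla g_k^tw_k), \tag{3.1.e}$$

$$x_{k+1}=x_k+w_k+v_k. \tag{3.1.f}$$

If $h_k=0$ we put $B_{k+1}=B_k$. Either $Q_k=I$ for all $k$, or $Q_k=B_k^{-1}$ for all $k$. The multipliers come from a fixed formula with $|\lambda_{k+1}-\lambda_*|\le K|e_k|$ for $(x_k,B_k)$ near $(x_*,C)$, such as the projection or null-space formula of [6]. A *run* is any sequence allowed by (3.1).

With zero tolerances and the null-space formula, the two choices of $Q_k$ give ALG1 and ALG2 of [6]. Step (3.1.e) keeps the linearized constraints exact for any $w_k$, so the failures below are not caused by infeasibility.

Fix $A$, $\nabla g_*$, $c$, $\phi$ and the choice of $Q_k$. We call the tolerances *safe* if every problem satisfying A1 and A2 with these data admits a $\delta>0$ with the following property. Every run with

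$$|e_0|\le\delta,\qquad|B_0-C|\le\delta,\qquad\text{tolerances }\min(\eta_k,\delta),\ \min(\theta_k,\delta) \tag{3.2}$$

is well defined and converges to $x_*$ 2-step q-superlinearly.

**Theorem 3.1:** Let $n-m\ge2$, let $\eta_k\to0$, and let $\theta_k$ be positive and nonincreasing. The tolerances are safe if and only if

$$A\succ0\qquad\text{or}\qquad\sum_k\theta_k^2<\infty. \tag{3.3}$$

**Proof:** Sufficiency is Theorem 4.1. If (3.3) fails, then $\min(\theta_k,\delta)$ satisfies (L) for every $\delta>0$. Theorem 5.3, with $B_0=C$ and $x_0$ small, then gives a run that satisfies (3.2) and is not 2-step q-superlinear. Q.E.D.

## 4. CONVERGENCE PROPERTIES

The positive results need neither monotone tolerances nor $n-m\ge2$. Let $D_k,d_k,\omega_k$ be the quantities of Lemma 2.1 for $C^{-1/2}B_kC^{-1/2}$, $C^{1/2}w_k$ and $C^{-1/2}y_k$. Put $d_k=\omega_k=0$ if $w_k=0$.

**Theorem 4.1:** Assume $\eta_k\to0$ and (3.3). There is $\delta>0$ such that every run satisfying (3.2) is well defined, has bounded $B_k$ and $B_k^{-1}$, and converges to $x_*$ 2-step q-superlinearly. If $Q_k=B_k^{-1}$, the convergence is 1-step q-superlinear.

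**Proof:** Write $\eta_k,\theta_k$ for the truncated tolerances, and put $\pi_k=|P_k\nabla f_k|$. For $e=x-x_*$,

$$P(x)\nabla f(x)=P_*Ce+O(|e|^{1+\nu}),\qquad g(x)=\nabla g_*^te+O(|e|^2). \tag{4.1}$$

By A2 the map $e\mapsto(P_*Ce,\nabla g_*^te)$ is injective. Hence $|e_k|\asymp\pi_k+|g_k|$ near $x_*$.

Suppose that $e_k$ is small and $\|D_k\|_F\le\delta_1$, where $\delta_1\le\delta_0$ is small. The equation $P_k(B_kh_k+\nabla f_k)=0$ gives $|w_k|\asymp|h_k|\asymp\pi_k$. From (3.1.b) and (3.1.e),

$$|v_k|\le K(|g_k|+\theta_k\pi_k),\qquad|g_{k+1}|\le K|e_k|^2. \tag{4.2}$$

Since $y_k-Cw_k=(y_k-Aw_k)-c\nabla g_*\nabla g_*^tw_k$, we also have

$$\omega_k\le K(|e_k|^\nu+c\theta_k). \tag{4.3}$$

Put $\epsilon_k=\eta_k+d_k+|e_k|^\nu$. The identity

$$P_k(\nabla f_k+Cw_k)=P_kB_k(w_k-h_k)-P_k(B_k-C)w_k$$

and (4.1) yield

$$P_{k+1}\nabla f_{k+1}=P_kCv_k+O(\epsilon_k|e_k|). \tag{4.4}$$

Thus $\pi_{k+1}\le K_1|g_k|+K\epsilon_k|e_k|$ for a constant $K_1>0$. The quantity $\chi_k=\pi_k+4K_1|g_k|\asymp|e_k|$ then satisfies

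$$\chi_{k+1}\le K_1|g_k|+K\epsilon_k\chi_k\le(\tfrac14+K\epsilon_k)\chi_k. \tag{4.5}$$

Choose $\delta_1$, and then $\delta$, so that the last factor is at most $1/2$. As long as $\|D_i\|_F\le\delta_1$ for $i\le k$, we have $|e_i|\le K2^{-i}\delta$. For small $\delta$, (4.3) gives $\omega_i\le\delta_0$, so the updates are defined. By (2.1),

$$\|D_{k+1}\|_F^2+\tfrac12\sum_{i\le k}d_i^2\le K\Big(\delta^{2\nu}+\sum_i(c\theta_i)^2\Big).$$

If $A\succ0$, then $c=0$. Otherwise the last sum tends to zero with $\delta$, by dominated convergence. So the right side is at most $\delta_1^2$ for small $\delta$, and the induction continues for all $k$.

It follows that $d_k$, $\epsilon_k$ and $B_{k+1}-B_k$ tend to zero. Now (4.2) and (4.5) give $\chi_{k+2}=o(\chi_k)$.

Finally let $Q_k=B_k^{-1}$, so that $P_kB_kv_k=0$. Multiply (4.4) by $-h_{k+1}^t$ and use the symmetry of $B_k-C$:

$$h_{k+1}^tB_{k+1}h_{k+1}=v_k^t(B_k-C)P_kh_{k+1}+o(|e_k||h_{k+1}|).$$

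Since $P_{k+1}-P_k$, $B_{k+1}-B_k$, $\eta_{k+1}$ and $d_{k+1}$ tend to zero,

$$(B_k-C)P_kh_{k+1}=(B_{k+1}-C)w_{k+1}+o(|h_{k+1}|)=o(|h_{k+1}|).$$

As $v_k=O(|e_k|)$, we get $\pi_{k+1}\asymp|h_{k+1}|=o(|e_k|)$. Together with (4.2), this gives $|e_{k+1}|=o(|e_k|)$. Q.E.D.

In particular ALG2, shown in [6] to be 2-step q-superlinear, is 1-step q-superlinear without an extra evaluation of the constraints.

The remaining results concern the quadratic program

$$\text{minimize }\tfrac12x^tAx\quad\text{subject to}\quad\nabla g_*^tx=0, \tag{4.6}$$

whose solution is $0$. From a feasible point, (3.1) becomes

$$h=h(x,B)=-ZR^{-1}Z^tAx,\qquad x_+=x+\Pi w,\qquad B_+=U(B,w). \tag{4.7}$$

Here $\Pi$ is a projection onto $N_*$. It equals $P_*$ if $Q=I$, and $ZR^{-1}Z^tB$ if $Q=B^{-1}$.

**Theorem 4.2:** Consider (4.6) with $\phi=1$. There is $\delta>0$ such that, if $\eta_k\le\delta$ and $\eta_k=o(k^{-1/2})$, every run with $x_0\in N_*$ and $B_0\succ0$ is well defined and satisfies $|x_k|\le k^{-(1/2-o(1))k}$.

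**Proof:** We may assume that no iterate is zero. Here $\omega_k\le K\eta_k\le1/2$ for small $\delta$, and $\sum_{i\le k}\eta_i^2=o(\log k)$. By (2.2) and $|H|\le2\psi(H)$, each of $|B_k|$, $|B_k^{-1}|$ and $\sum_{i\le k}d_i^2$ is at most $k^{o(1)}$. From (4.7),

$$x_{k+1}=-ZZ^t(B_k-C)h_k+\Pi(w_k-h_k).$$

Hence $|x_{k+1}|\le k^{o(1)}(d_k+\eta_k)|x_k|$, and so $\sum_{i<k}|x_{i+1}|^2/|x_i|^2\le k^{o(1)}$. The inequality of arithmetic and geometric means finishes the proof. Q.E.D.

## 5. LOWER BOUNDS

**Arbitrarily Long Stalls**

Call a step on (4.6) *exact* if $w=h$. Part (b) of the next lemma extends the delay observed by Powell [11] to any dimension at least two and to the whole convex class.

**Lemma 5.1:** Take exact steps on (4.6) from $x_0\in N_*$, with $B_0\succ0$ and $B_0\succeq A$.

(a) As long as $x_i\ne0$ we have $\|x_{i+1}\|<\|x_i\|$. The sum of $\|x_{i+1}\|^2/\|h_i\|^2$ over these indices is finite.

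(b) For each $j\ge2$ there is $\rho_j\ge2$ with the following property. If $\lambda_{\min}(R_0)\le2$ and $\lambda_{\max}(R_0)>\rho_j$, then some $x_0$ gives $\sum_{i<j}\|h_i\|<\|x_0\|/j$.

**Proof:** Use the coordinates on $N_*$ given by $Z$, in which $\|\cdot\|$ is Euclidean. With $F_i=R_i-I$,

$$h_i=-R_i^{-1}x_i,\qquad x_{i+1}=-F_ih_i,\qquad R_{i+1}=U(R_i,h_i,h_i).$$

Let $V_i=I-h_ih_i^t/|h_i|^2$. Lemma 2.2 gives $0\preceq F_{i+1}\preceq V_iF_iV_i$. Hence $0\preceq I-R_i^{-1}\prec I$, $|F_{i+1}|\le|F_i|$, and

$$\|F_{i+1}\|_F^2\le\|V_iF_iV_i\|_F^2\le\|F_i\|_F^2-|F_ih_i|^2/|h_i|^2.$$

This proves (a).

For (b) put $\rho=\lambda_{\max}(R_0)$. Let $x_0=a+\rho^{-1/2}b$, where $a,b$ are unit eigenvectors for the largest and smallest eigenvalues of $R_0$. Put

$$\gamma_i=x_i^tR_i^{-1}x_i=-x_i^th_i\ge|h_i|^2,\qquad K_0=4,\qquad K_{i+1}=4K_i^3.$$

We claim that, if $\rho$ is large in terms of $j$,

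$$1/K_i\le\rho|h_i|^2\le\rho\gamma_i\le K_i\qquad(i<j). \tag{5.1}$$

This holds for $i=0$. Suppose it holds up to $i$. Then $|x_{i+1}|\ge1-\sum_{r\le i}|h_r|\ge1/2$ for large $\rho$. The secant equation $R_{i+1}h_i=h_i$ gives

$$h_i^th_{i+1}=-h_i^tx_{i+1}=h_i^tF_ih_i\ge\frac{|F_ih_i|^2}{|F_i|}\ge\frac1{4\rho}.$$

Therefore $\rho|h_{i+1}|^2\ge1/(16K_i)\ge1/K_{i+1}$.

By (1.2), $R_{i+1}$ dominates the BFGS update of $R_i$. The inverse BFGS formula gives

$$R_{i+1}^{-1}\preceq V_iR_i^{-1}V_i+h_ih_i^t/|h_i|^2.$$

Also $V_ix_{i+1}=x_i+\gamma_ih_i/|h_i|^2$ and $|h_i^tx_{i+1}|\le\gamma_i$. Using $R_i^{-1}\preceq I$, we find

$$\gamma_{i+1}\le2\gamma_i+3\gamma_i^2/|h_i|^2\le(2K_i+3K_i^3)/\rho\le K_{i+1}/\rho.$$

This proves (5.1). Since $|x_0|\ge1$ and $|h_i|\le(K_i/\rho)^{1/2}$, part (b) follows. Q.E.D.

It remains to make the algorithm follow the directions of Lemma 2.3, although it may deviate only slightly from $h_k$. The idea is that a step which could land on the solution can instead miss it narrowly in any tangent direction we choose.

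A *state* is a pair $(x,B)$ with $0\ne x\in N_*$ and $B\succ0$. A step $w$ from this state is *strict at iteration $i$* if

$$|w-h|<\theta_i|h|,\qquad w^tAw>0,\qquad0<\|x+\Pi w\|<\|x\|. \tag{5.2}$$

Strict steps satisfy (3.1.b), because $h\in N_*$. Call $p$ a *landing step* for $B$ at iteration $i$ if $x=-\Pi p$ is nonzero and $w=p$ satisfies the first two inequalities of (5.2) at $(x,B)$.

A *$j$-stall* consists of $j$ consecutive steps, beginning at some index $k$, such that

$$\sum_{r=k}^{k+j-1}\|x_{r+1}-x_r\|<\|x_k\|/j,\qquad|B_k|>j. \tag{5.3}$$

For fixed $j$, let $\mathcal S_i$ be the set of states from which some finite sequence of strict steps, beginning at iteration $i$, ends with a $j$-stall.

**Lemma 5.2:** Let $p$ be a landing step for $B$ at iteration $i$, and suppose $(\bar x,U(B,p))\in\mathcal S_{i+1}$. Then $(-\Pi p,B)\in\mathcal S_i$. The first step can be chosen to reduce $\|x\|$ by at least one half.

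**Proof:** The set $\mathcal S_{i+1}$ is open in the set of states. Indeed, if the steps are kept fixed, all later states depend continuously on the first, and only finitely many strict inequalities are involved. The set is also invariant under $(x,B)\mapsto(\tau x,B)$ for $\tau>0$, since all steps can be scaled by $\tau$.

From $(-\Pi p,B)$ take the step $w=p+\tau\bar x$. It leads to $(\tau\bar x,U(B,p+\tau\bar x))$. For small $\tau>0$ this step is strict and at least halves the norm. By openness, $(\bar x,U(B,p+\tau\bar x))\in\mathcal S_{i+1}$. By scaling, the new state also lies in $\mathcal S_{i+1}$. Q.E.D.

**Theorem 5.3:** Assume (L), and consider (4.6) with any $\phi\in[0,1]$ and either choice of $Q_k$. Let $0\ne x_0\in N_*$, $B_0\succ0$ and $B_0\succeq A$; for example, $B_0=C$. There is a run with $|w_k-h_k|<\theta_k|h_k|$ and $y_k^tw_k>0$ for all $k$ such that:

1. $f(x_k)$ decreases strictly and $x_k\to0$;
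2. the matrices $B_k$ are unbounded;
3. there are indices $k_j\to\infty$ such that, for every fixed $r\ge1$,

$$\lim_{j\to\infty}\frac{|x_{k_j+r}-x_{k_j}|}{|x_{k_j}|}=0.$$

In particular, the run is not $r$-step q-linear for any $r$.

**Proof:** Fix $j\ge2$ and a state $(x_k,B_k)$ with $B_k\succeq A$. We construct a finite sequence of strict steps from it that at least halves $\|x\|$ and ends with a $j$-stall.

Take exact steps until the first index $i\ge k$ with

$$|x_i+h_i|<\theta_i|h_i|. \tag{5.4}$$

Such an index exists. Otherwise no iterate would vanish, and Lemma 5.1(a) would imply $\sum\theta_i^2<\infty$. The steps before $i$ are strict, and $x_i\ne0$. By (5.4), $p_i=-x_i$ is a landing step for $\bar B_i=B_i$.

The matrix $\bar B_{i+1}=U(\bar B_i,p_i)$ satisfies the hypotheses of Lemma 2.3 at index $i+1$, with $u=p_i/\|p_i\|$. Apply that lemma with $\rho=\max(\rho_j,j|Z|^2)$. We obtain vectors $p_{i+1},\dots,p_s$ and matrices $\bar B_{r+1}=U(\bar B_r,p_r)$.

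We check that these vectors are landing steps when $\epsilon$ is small. Since $\bar R_r\succeq I$ and $|\bar B_r|\le K$, the projections $\Pi$ are bounded uniformly in $r$ and $\epsilon$. By (2.5),

$$p_r-\Pi p_r=(I-\Pi)(I-P_*)p_r=O(\epsilon\theta_r),$$

$$h(-\Pi p_r,\bar B_r)-\Pi p_r=-Z\bar R_r^{-1}Z^t(\bar B_r-A)\Pi p_r=O(\epsilon\theta_r).$$

Moreover $|p_r|\ge|A|^{-1/2}$. Hence, for small $\epsilon$, each $p_r$ is a landing step for $\bar B_r$ at iteration $r$.

By (2.6) and Lemma 5.1(b), there is a point from which $j$ exact steps, begun with $\bar B_{s+1}$, form a $j$-stall. These steps are strict, so $\mathcal S_{s+1}$ contains a state with matrix $\bar B_{s+1}$. Apply Lemma 5.2 successively at iterations $s,s-1,\dots,i$. It gives $(x_i,B_i)\in\mathcal S_i$, with a first step that at least halves the norm. This is the required finite sequence.

By Lemma 2.2, its final matrix again dominates $A$. We can therefore concatenate such sequences for $j=2,3,\dots$. Conclusion 1 follows from (5.2) and the repeated halving. Conclusions 2 and 3 follow from (5.3), with $k_j$ the first index of the $j$-stall. Q.E.D.

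**Convergence of DFP to a Nonstationary Point**

The last example shows that $o(k^{-1/2})$ cannot be replaced by $O(k^{-1/2})$ in Theorem 4.2.

**Theorem 5.4:** In (4.6) let $A=\operatorname{diag}(1,-1)$ and $\nabla g_*=(0,1)^t$, so that $C=I$ for $c=2$. Let $\phi=1$, $0<\delta\le1/4$ and

$$\eta_k=\theta_k=\min\big(\delta,(k+1)^{-1/2}\big).$$

There is $B_0\succ0$ with $|B_0-I|=O(\delta)$ such that, for either choice of $Q_k$ and every feasible $x_0\ne0$, some run converges to a feasible nonstationary point. All its errors $w_k-h_k$ are normal to the constraint.

**Proof:** Put

$$\zeta_{-1}=-\delta,\qquad\zeta_k=(-1)^k\theta_k,\qquad\Delta_k=\zeta_k-\zeta_{k-1},\qquad b_k=(-\sinh\zeta_k,\cosh\zeta_k)^t.$$

Let $B_0=A+2b_{-1}b_{-1}^t$. Its determinant is $1$ and its first entry is positive, so $B_0\succ0$.

Write $x_k=(\xi_k,0)^t$ and $\rho_k=(B_k)_{11}$. Then $h_k=(-\xi_k/\rho_k,0)^t$, and (3.1.b) permits

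$$w_k=-(\xi_k/\rho_k)(1,\tanh\zeta_k)^t.$$

Apply Lemma 2.2 with $p=(\cosh\zeta_k,\sinh\zeta_k)^t$ and $x=(\sinh\zeta_k,\cosh\zeta_k)^t$. By induction $B_k=A+\mu_kb_{k-1}b_{k-1}^t$, where $\mu_0=2$ and, for any $\phi$,

$$\mu_{k+1}=\mu_k\cosh^2\Delta_k\,\frac{1+\phi\mu_k\sinh^2\Delta_k}{1+\mu_k\sinh^2\Delta_k}. \tag{5.5}$$

For $\phi=1$ we get $\log(\mu_{k+1}/\mu_k)=4/k+O(k^{-2})$. Hence $\mu_k\asymp k^4$, and

$$1<\rho_k=1+\mu_k\sinh^2\zeta_{k-1}\asymp k^3.$$

Substitution in (4.7) gives

$$\xi_{k+1}=(1-1/\rho_k)(1-\tau_k/\rho_k)\,\xi_k.$$

Here $\tau_k=0$ for $Q_k=I$, and $\tau_k=\tanh|\zeta_k|/\tanh|\zeta_{k-1}|\le1$ for $Q_k=B_k^{-1}$. All factors are positive and $\sum1/\rho_k<\infty$. Thus $\xi_k$ has a nonzero limit, while $0$ is the only stationary point. Q.E.D.

The same problem shows that Theorem 5.3 needs $n-m\ge2$. Take BFGS, $B_0=I$ and $\eta_k\to0$. Every permitted nonzero step is parallel to some $(\cosh\zeta_k,\sinh\zeta_k)^t$ with $\zeta_k\to0$, and (5.5) with $\zeta_{-1}=0$ gives $1<\mu_{k+1}\le\mu_k$. So the matrices are bounded, $\rho_k\to1$, and every feasible run converges q-superlinearly.

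## 6. CONCLUSIONS

The exact tangency required in [6] can be relaxed to small square-summable angles. When the Hessian is not positive definite and $n-m\ge2$, no weaker nonincreasing bound suffices, for any fixed update in the convex Broyden class. For instance, tolerances $\eta_k=\theta_k\asymp k^{-a}$ with $\theta_k$ nonincreasing are then safe exactly when $a>1/2$. With a positive definite Hessian they are safe for every $a>0$.

The lower bounds are worst-case statements. They use chosen errors on quadratic programs, and we have not shown failure for random errors or for each nonlinear problem. They do not cover methods that project the step exactly before updating, or that modify $y_k$ as in Tapia [14]. We also leave open whether small errors tending to zero can prevent the BFGS version from converging to the solution at all.
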